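# Sign-Replay: Provable Nonsmooth Nonconvex Optimization from Comparisons with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time methods for nonsmooth nonconvex optimization work with gradients or with differences of function values. When only pairwise comparisons are available, the best existing method reconstructs these differences. It must know the link function that turns a difference into a preference probability, and its bound is at least quadratic in the dimension. We propose `Sign-Replay`, which reconstructs nothing: it compares a perturbed iterate with a random earlier point of its own path and updates a search direction by the resulting sign. For an $L$-Lipschitz function on $\mathbb R^d$ with initial gap $\Delta\ge L\delta$, and any unknown S-shaped link, it finds a $(\delta,\varepsilon)$-Goldstein stationary point with $O(dL^2\Delta/(\beta^2\delta\varepsilon^3))$ comparisons. Here $\beta$ is the advantage of the oracle at the value gap $L\delta/\sqrt d$. Exact comparisons therefore achieve the best known rate for function values, with no logarithmic loss. For the Bradley–Terry link at temperature $\tau\ge L\delta/\sqrt d$, we prove a matching lower bound. For small $\varepsilon$ and at least logarithmic dimension, the minimax query complexity is $\Theta(d^2\tau^2\Delta/(\delta\varepsilon)^3)$.

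## 1 Introduction

Losses of ReLU networks, worst-case control costs, and outputs of simulators with contacts are often neither smooth nor convex. The standard tractable goal for a Lipschitz objective of this kind is a Goldstein stationary point: some convex combination of gradients within distance $\delta$ should have norm at most $\varepsilon$ (Goldstein, 1977; Zhang et al., 2020). From function values, such a point can be found with $O(dL^2\Delta/(\delta\varepsilon^3))$ queries (Kornowski and Shamir, 2024).

A human or automated judge, however, often reports only which of two candidates is better. The complexity theory for this feedback mostly assumes smoothness or convexity. Without either, the outcome of a short trial step says little about a longer step. Nor can a comparison certify that a step has made sufficient progress.

**Link Function.** Chayti et al. (2026) obtained a finite-time guarantee for general Lipschitz objectives. They assume that the link function and its temperature $\tau$ are known, and they convert comparisons into unbiased estimates of value differences. Their bound is
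$$
O\left(d\Big(1+\frac{d\,C_{\rm link}}{\kappa^2}\Big)\frac{L^2\Delta}{\delta\varepsilon^3}\right),\tag{1}
$$
where $C_{\rm link}$ depends on the link. The quantity $\kappa$ is the ratio of the largest queried gap to $\tau$, and it is capped at a constant. So (1) stays quadratic in $d$ however accurate the judge is. The approach also excludes exact comparisons, which do not determine value differences. This leads to the following question:

> *How many comparisons does it take to find a Goldstein stationary point, and is the link function needed to do it?*

We start from an idea that Zhang and Ying (2025) developed for preference-based reinforcement learning. The sign of a comparison, multiplied by the random perturbation that produced it, correlates positively with the gradient whatever the link is. Their analysis linearizes a smooth objective, and they point out that a smoothing function for this estimator is hard to construct. We have no linearization, so we need one. We obtain it by comparing against the algorithm's own past.

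### 1.1 Our Contributions

We propose `Sign-Replay`, which finds a $(\delta,\varepsilon)$-stationary point with any prescribed constant probability using
$$
O\left(\frac{d\,L^2\Delta}{\beta^2\,\delta\,\varepsilon^3}\right)
$$
comparisons (Theorem 1). Its only information about the link is a lower bound $\beta$ on the oracle's advantage at one value gap. We also prove a lower bound (Theorem 2). The table lists query counts in units of $\Delta/(\delta\varepsilon^3)$, up to constants.

| Feedback | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Function values | $dL^2$ | – | – |
| Exact comparisons | – | $dL^2$ | $d\varepsilon^2$ |
| Bradley–Terry | $d^2L^2/\kappa^2$, known link | $dL^2+d^2\tau^2/\delta^2$ | $d\varepsilon^2+d^2\tau^2/\delta^2$ |
| Unknown S-shaped link | – | $dL^2/\beta^2$ | $d\varepsilon^2$ |

To our knowledge, this is the first finite-time guarantee for general Lipschitz objectives under exact comparisons or an unknown link. It improves (1) by a factor of up to $d$. In the regime of Theorem 2, the Bradley–Terry bounds match in every parameter once $\tau\ge L\delta/\sqrt d$. For sharper oracles they differ by a factor of at most $L^2/\varepsilon^2$, which we do not close.

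## 2 Preliminaries

We write $B(x,r)$ for a closed Euclidean ball, $a_+=\max\{a,0\}$, and $a\wedge b=\min\{a,b\}$. The vectors $u,u'$ are uniform in the unit ball, $v$ is uniform on the unit sphere, and all three are independent. The letters $c,C$ denote positive absolute constants.

**Objective.** The function $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and the initial point satisfies $f(x_0)-\inf f\le\Delta$. We assume $\varepsilon\le L$. As in Chayti et al. (2026), we also assume $\Delta\ge L\delta$, which can be arranged by enlarging $\Delta$.

**Stationarity.** Let $\partial f$ be the Clarke subdifferential, and let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y)$. A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\varepsilon$.

**Comparison Feedback.** A query $(x,y)$ returns $o\in\{-1,1\}$, where $o=1$ declares $x$ the worse point. Conditionally on the query and the past,
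$$
\mathbb E[o]=\varsigma\big(f(x)-f(y)\big).
$$

**Assumption 1.** *The link $\varsigma:\mathbb R\to[-1,1]$ is odd, nondecreasing, and concave on $[0,\infty)$.*

We call such a link S-shaped. Concavity is a usual assumption for continuous dueling bandits (Kumagai, 2017), but we require no differentiability and allow a jump at zero. Examples include exact comparisons, $\varsigma=\operatorname{sign}$, and the Bradley–Terry link $\varsigma(z)=\tanh(z/2\tau)$. Probit, Cauchy, and clipped linear links also qualify, as do answers flipped with a fixed probability below $1/2$.

## 3 Sign-Based Optimization with Replayed References

**Algorithm 1: `Sign-Replay`**

*Input:* radius $\rho$, step length $\alpha$, and integers $K,n,T,M,V$. Set $m=0$.

For each stage $k=1,\dots,K$:

1. Let $x(0)$ be the winner of the previous stage, or $x_0$ if $k=1$.
2. For $t=1,\dots,n$:
   - Extend the path by $x(r)=x(t-1)+(r-t+1)\alpha m$ for $r\in[t-1,t]$.
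   - Draw $r$ uniformly from $[t-1,t]$ and $J$ uniformly from $[0,n]$.
   - Set $(y,\omega)=(x(J),\tfrac12)$ if $J<r$, and $(y,\omega)=(x(0),1)$ otherwise.
   - Query $(x(r)+\rho v,\ y+\rho u)$ with fresh $u,v$, and receive $o$.
   - Set $g=\omega\,o\,v$. Replace $m$ by the projection of $m-g/\sqrt T$ onto the unit ball.
3. Play a round-robin tournament among the points $x(in/M)$, $0\le i\le M$. A match between $x$ and $y$ is decided by majority vote over $V$ queries $(x+\rho u,\ y+\rho u')$, each with fresh $u,u'$. A point with the most wins is the winner.

*Output:* the point $x(t)$ of a uniformly random stage, with $t$ uniform in $\{1,\dots,n/8\}$.

The direction $m$ is carried over between stages. The algorithm has three components.

**Learning a Direction from Signs.** The vector $g$ is a sign times a perturbation, as in Zhang and Ying (2025). We pass it to an online learner that chooses the steps, following the online-to-nonconvex conversion of Cutkosky et al. (2023).

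**Replayed References.** A fixed reference stops being informative once the iterate beats it reliably. For a sharp link, this can happen after an arbitrarily small decrease. Replay repairs this. If the path makes little progress, its values crowd into a short interval, so many replayed comparisons are close contests. These carry a strong signal about the gradient. The heavier weight on $x(0)$ penalizes upward excursions.

**Rollback by Majority Vote.** We cannot measure how far a stage descended, but we can approximately locate its lowest point. The tournament restarts the path there.

## 4 Main Results

We first define the smoothing function, and then give the upper and lower bounds.

### 4.1 Definitions and Assumptions

Fix $\rho=\delta/2$ and $w=L\delta/\sqrt d$, and let $\bar f(x)=\mathbb E f(x+\rho u)$.

**Assumption 2.** *A number $\beta>0$ with $\varsigma(w)\ge\beta$ is known.*

**Definition 1 (Smoothed Preference).** *For $x,y\in\mathbb R^d$, let*
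$$
\Phi(x,y)=\mathbb E\,\varsigma\big(f(x+\rho u)-f(y+\rho u')\big),\qquad
G(x,y)=\frac d\rho\,\mathbb E\big[\varsigma\big(f(x+\rho v)-f(y+\rho u')\big)\,v\big].
$$

**Proposition 1.** *Under Assumption 1:*

*(a) $\Phi(x,y)=-\Phi(y,x)$. Along any polygonal path, the increment of $\Phi(\cdot,y)$ equals the line integral of $G(\cdot,y)$.*

*(b) $\operatorname{Var}f(x+\rho u)\le w^2/4$.*

*(c) Let $z=\bar f(x)-\bar f(y)$. Then $\Phi(x,y)\le\varsigma(z_++w)$. If $z>0$, then also $\Phi(x,y)\ge(1-w/z)\,\varsigma(z)$.*

The proof is in Appendix B. By (c), a majority vote orders two points correctly once their smoothed values differ by $2w$.

### 4.2 Query Complexity

Given a failure probability $p\in(0,1)$, put $\Lambda=150/p$. Let $T$, $n$, and $K$ be the smallest powers of two such that
$$
T\ge\Big(\frac{2000\,\Lambda^4L\sqrt d}{\beta\varepsilon}\Big)^2,\qquad
n\ge\frac{64\Lambda^3w}{\alpha\varepsilon}\ \ \text{with}\ \ \alpha=\frac{\delta}{4T},\qquad
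K\ge\frac\Delta w.\tag{2}
$$
Let $M=\lceil L\alpha n/w\rceil$, and let $V$ be the smallest odd integer that is at least $24\beta^{-2}\log M$.

**Theorem 1.** *Under Assumptions 1 and 2, `Sign-Replay` with these parameters outputs a $(\delta,\varepsilon)$-stationary point with probability at least $1-p$. The number of comparisons is at most*
$$
C\,p^{-11}\,\frac{d\,L^2\Delta}{\beta^2\,\delta\,\varepsilon^3}.
$$

The proof is in Appendix C.

**Insights.** For constant $p$, the bound factors as
$$
\underbrace{\frac{\Delta}{\delta\varepsilon}}_{\text{moves of length }\delta}\ \times\ \underbrace{\frac{dL^2}{\varepsilon^2}}_{\text{learning one direction}}\ \times\ \underbrace{\frac1{\beta^2}}_{\text{oracle noise}}.
$$
The first two factors also appear with function values. The link enters only through the third.

**Optimality.** The next bound holds even for algorithms that know the link.

**Theorem 2.** *Let the link be Bradley–Terry with temperature $\tau$. Suppose that $\varepsilon\le cL^2\delta/\Delta$ and $d\ge C\log\frac{\Delta+\tau}{\delta\varepsilon}$. Consider any randomized algorithm that makes at most*
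$$
c\,\frac{\Delta}{\delta\varepsilon}\Big(d+\frac{d^2\tau^2}{\delta^2\varepsilon^2}\Big)
$$
*comparisons. There is an $L$-Lipschitz $f$ with $f(x_0)-\inf f\le\Delta$ on which its output is $(\delta,\varepsilon)$-stationary with probability at most $1/4$. With $\tau$ replaced by $0$ in these formulas, the statement holds for every link.*

The proof is in Appendix D. Combining the two theorems gives the following.

**Corollary 1.** *Fix the success probability at $2/3$.*

*(a) With exact comparisons, $O(dL^2\Delta/(\delta\varepsilon^3))$ queries suffice.*

*(b) With Bradley–Terry comparisons, $O\big((dL^2+d^2\tau^2/\delta^2)\,\Delta/(\delta\varepsilon^3)\big)$ queries suffice. If $\tau\ge L\delta/\sqrt d$ and the conditions of Theorem 2 hold, the minimax query complexity is*
$$
\Theta\Big(\frac{d^2\tau^2\Delta}{\delta^3\varepsilon^3}\Big).
$$

**Proof Roadmap and Technical Challenges.** Near a nonstationary point, $f$ increases at rate at least $\varepsilon$ along some unit vector $e$. Let $\bar g_t$ be the conditional mean of the update. The learner's regret against $-e$ splits as
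$$
\underbrace{\frac{d\alpha}{\rho}\sum_t\langle\bar g_t,m_t\rangle}_{A}\ +\ \underbrace{\frac{d\alpha}{\rho}\sum_t\langle\bar g_t,e\rangle}_{B}.
$$
With unbiased gradient estimates, $A$ would telescope to a difference of function values. Here the gradients carry unknown weights that vary along the path, so that argument fails.

Instead, $A$ telescopes separately for each reference, and each sum starts from $\Phi(y,y)=0$. This shows that $A$ is large if the path stays high. A collision argument shows that $B$ is large if the path stays near its initial level. Since the regret is small, the path must descend.

## 5 Conclusion

Goldstein stationary points can be found from comparisons without knowing or estimating the link. Exact comparisons achieve the best known function-value rate, and the rate for Bradley–Terry comparisons is optimal when $\tau\ge L\delta/\sqrt d$ in the regime of Theorem 2.

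Our results concern query complexity. The constants are large, the dependence on $1/p$ is polynomial, and we report no experiments. It remains open whether exact comparisons require the factor $L^2/\varepsilon^2$.

## References

- Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. (2016). Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*.
- Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Audet, C. and Dennis, J. (2006). Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*.
- Chayti, E. M., El Bakkali, T., and Saadi, O. (2026). Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622.
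- Chen, Q., Scheinberg, K., and Xiong, Z. (2026). First-order information from noisy comparison oracles. arXiv:2611.29941.
- Clarke, F. (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- Cutkosky, A., Mehta, H., and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- El Bakkali, T., Bouftini, R., Zhang, Q., and Saadi, O. (2026). Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166.
- Flaxman, A., Kalai, A., and McMahan, H. B. (2005). Online convex optimization in the bandit setting. *SODA*.
- Goldstein, A. (1977). Optimization of Lipschitz continuous functions. *Mathematical Programming*.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*.
- Hirsch, M., Papadimitriou, C., and Vavasis, S. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.
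- Jamieson, K., Nowak, R., and Recht, B. (2012). Query complexity of derivative-free optimization. *NeurIPS*.
- Kornowski, G. and Shamir, O. (2024). An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*.
- Kumagai, W. (2017). Regret analysis for continuous dueling bandit. *NeurIPS*.
- Lin, T., Zheng, Z., and Jordan, M. (2022). Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*.
- Ollivier, Y., Arnold, L., Auger, A., and Hansen, N. (2017). Information-geometric optimization algorithms. *JMLR*.
- Richtárik, P. and Mahran, A. (2026). Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
- Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Saha, A., Koren, T., and Mansour, Y. (2022). Dueling convex optimization with general preferences. arXiv:2210.02562.
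- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Yue, Y. and Joachims, T. (2009). Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*.
- Zhang, C. and Li, T. (2024). Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454.
- Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*.
- Zhang, Q. and Ying, L. (2025). Sign-SZPO: Provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066.

## Appendix A. Related Works

**Nonsmooth Nonconvex Optimization.** Zhang et al. (2020) gave dimension-free first-order guarantees for Goldstein stationarity. Cutkosky et al. (2023) obtained the optimal rate $\delta^{-1}\varepsilon^{-3}$ for stochastic gradients. Lin et al. (2022) treated function values, and Kornowski and Shamir (2024) made the dependence on $d$ linear. Direct search can run on comparisons and has asymptotic guarantees for Lipschitz objectives (Audet and Dennis, 2006). The closest result to ours is bound (1) of Chayti et al. (2026), which also combines smoothing with an online learner.

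**Optimization from Comparisons.** Convex objectives are studied by Jamieson et al. (2012), Saha et al. (2022), and Richtárik and Mahran (2026). Smooth nonconvex objectives are studied by Zhang and Li (2024), Zhang and Ying (2025), and El Bakkali et al. (2026). Chen et al. (2026) examine what first-order information noisy comparisons reveal.

**Sign Estimators and Smoothing.** Our use of signs and majority votes in place of a known link follows Zhang and Ying (2025). Proposition 1(a) rests on the sphere identity used by Flaxman et al. (2005), which Yue and Joachims (2009) applied to duels. Evolution strategies likewise transform an objective by its rank under a reference distribution (Ollivier et al., 2017). The tournament rule is standard in selection with imprecise comparisons (Ajtai et al., 2016). The new ingredients are the replay rule, its telescoping identity, and the collision bound.

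**Lower Bounds.** Hiding a path inside a background that leads back to its start is the method of Hirsch et al. (1989) and Rubinstein (2016). Revealing hidden vectors one at a time follows arguments such as that of Arjevani et al. (2023). The $d^2$ cost of locating one hypercube vertex from noisy values is due to Shamir (2013). Bounding information through a logarithmic Sobolev inequality appears in Aras et al. (2019). Our construction makes the algorithm pay this $d^2$ cost $\Omega(\Delta/(\delta\varepsilon))$ times.

## Appendix B. Proof of Proposition 1

**(a)** Antisymmetry holds because $\varsigma$ is odd. Let $\varphi$ be a bounded Borel function and $e$ a unit vector. Projecting the two hemispheres onto $e^\perp$ gives
$$
\frac d\rho\,\mathbb E\big[\varphi(x+\rho v)\langle v,e\rangle\big]=\frac1{\operatorname{vol}B(x,\rho)}\int\big[\varphi(b_+)-\varphi(b_-)\big].\tag{3}
$$
The integral runs over the chords $[b_-,b_+]$ of $B(x,\rho)$ with direction $e$, against Lebesgue measure on $e^\perp$.

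The integral of $\varphi$ along a chord translated by $se$ is absolutely continuous in $s$, with derivative $\varphi(b_++se)-\varphi(b_-+se)$. By Fubini's theorem, the increments of $x\mapsto\mathbb E\varphi(x+\rho u)$ in direction $e$ are therefore integrals of (3). Now take $\varphi=\mathbb E\,\varsigma(f(\cdot)-f(y+\rho u'))$.

**(b)** The vector $u$ has the law of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$. That sphere has Poincaré constant $1/(d+1)$. So the variance is at most $L^2\rho^2/(d+1)\le w^2/4$.

**(c)** Write $\Phi(x,y)=\mathbb E\varsigma(z+\zeta)$, where $\mathbb E\zeta=0$ and, by (b), $\mathbb E|\zeta|\le w$. Monotonicity and Jensen's inequality give $\Phi(x,y)\le\mathbb E\varsigma(z_++|\zeta|)\le\varsigma(z_++w)$.

By concavity, $\varsigma(s)/s$ is nonincreasing for $s>0$. For $z>0$, we claim that
$$
\varsigma(z+\zeta)\ge\varsigma(z)\big(1-2(-\zeta)_+/z\big).
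$$
This is clear for $\zeta\ge0$. For $-z\le\zeta<0$, the left side is at least $\varsigma(z)(1-|\zeta|/z)$. For $\zeta<-z$, it is at least $-\varsigma(|\zeta|)\ge-\varsigma(z)|\zeta|/z$. Each bound implies the claim. Finally, take expectations and use $2\,\mathbb E(-\zeta)_+=\mathbb E|\zeta|\le w$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Fundamental Lemmas

We say that $f$ *increases at rate $a$ along $e$* on a ball if $f(y+se)-f(y)\ge as$ whenever $s\ge0$ and both points lie in the ball. Decrease is defined in the same way.

**Lemma 1.** *(a) If $x$ is not $(\delta,\varepsilon)$-stationary, then $f$ increases at rate $\varepsilon$ along some unit vector on $B(x,\delta)$. (b) If $f$ decreases at rate $a$ along $e$ on $B(x,2\delta)$, then every vector in $\partial_\delta f(x)$ has norm at least $a/\|e\|$.*

**Proof.** (a) Let $e$ be the direction of the shortest vector in the compact convex set $\partial_\delta f(x)$. Then $\langle g,e\rangle>\varepsilon$ for every $g$ in that set. By Lebourg's mean value theorem (Clarke, 1983), $f(y+se)-f(y)=s\langle g,e\rangle$ for a Clarke subgradient $g$ at some point of the segment.

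(b) The inequality $\langle g,e\rangle\le-a$ holds for all gradients in the open ball. It passes to limits and convex combinations. ∎

Divide the $Kn$ steps of the run into consecutive *epochs* of $T$ steps. By (2), $Kn\ge T$, and $K,n,T$ are powers of two. Hence either each epoch is a union of stages, or each stage is a union of epochs. Let $m_t$ be the direction used in step $t$, and $g_t$ the update. Let $\bar g_t$ be the conditional mean of $g_t$ given everything before that step.

**Lemma 2.** *Each epoch $I$ has a random variable $\xi_I\ge0$ with $\mathbb E\xi_I\le7\sqrt T$ such that, for every initial segment $I'$ of $I$ and every $\|e\|\le1$,*
$$
\sum_{t\in I'}\langle\bar g_t,m_t+e\rangle\le\xi_I .
$$

**Proof.** Projection is nonexpansive and $\|g_t\|\le1$. Hence
$$
\langle g_t,m_t+e\rangle\le\frac{\sqrt T}2\big(\|m_t+e\|^2-\|m_{t+1}+e\|^2\big)+\frac1{2\sqrt T},
$$
and the sum over $I'$ is at most $3\sqrt T$. Set
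$$
\xi_I=3\sqrt T+\max_{I'}\Big\|\sum_{t\in I'}(g_t-\bar g_t)\Big\|+\max_{I'}\Big|\sum_{t\in I'}\langle g_t-\bar g_t,m_t\rangle\Big|.
$$
By Doob's $L^2$ inequality, each maximum has mean at most $2\sqrt T$. ∎

### C.2 Proof of the Query Bound

Call an epoch *bad* if one of its steps ends at a point that is not $(\delta,\varepsilon)$-stationary.

Every path point of an epoch lies within $T\alpha=\delta/4$ of the epoch's initial point, because a rollback inside an epoch returns to a point of the same epoch. So in a bad epoch, the $\rho$-balls around all path points lie in the $\delta$-ball around one nonstationary point. Lemma 1(a) gives a unit vector $e$ along which $f$ increases at rate $\varepsilon$ on all these balls. Put $e_t=e$ for the steps of that epoch, and put $e_t=0$ in epochs that are not bad.

Let $H=\Lambda w$ and $\bar\varsigma=\varsigma(H)\ge\beta$. For a given stage, define the height, depth, and normalized depth by
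$$
h(r)=\bar f(x(r))-\bar f(x(0)),\qquad Y=-\min_{0\le r\le n}h(r),\qquad D=\frac{Y+w}{H}.
$$
Numbering the steps within the stage, let
$$
A(t)=\frac{d\alpha}\rho\sum_{i=1}^t\langle\bar g_i,m_i\rangle,\qquad B=\frac{d\alpha}\rho\sum_{i=1}^n\langle\bar g_i,e_i\rangle.
$$
Let $\mathcal S$ be the set of times $r\in[0,n]$ that belong to a bad epoch and satisfy $h(r)<2H$. Let $qn$ be its measure. The next three lemmas are proved afterwards.

**Lemma 3.** *The average of $\mathbb E D$ over the $K$ stages is at most $9/\Lambda$.*

**Lemma 4.** *For an integer $1\le t\le n$, let $\lambda_t$ be the fraction of $j\in[0,n]$ with $h(j\wedge t)<H$. Then*
$$
A(t)\ge\bar\varsigma\,\big(\tfrac12-2\lambda_t-\tfrac32D\big).
$$

**Lemma 5.** *We always have $B\ge0$. If $D\le1$, then $B\ge\bar\varsigma\,\Lambda^2q^2$.*

Put $X_I=d\alpha\,\xi_I/(\rho\bar\varsigma)$. Since $\alpha n\le128\Lambda^3w/\varepsilon$, Lemma 2 and (2) give
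$$
\frac nT\,\mathbb EX_I\le\frac{7d\alpha n}{\rho\beta\sqrt T}\le\frac{1792\,\Lambda^3L\sqrt d}{\beta\varepsilon\sqrt T}\le\frac1\Lambda.\tag{4}
$$
It suffices to show that the output step lies in a bad epoch with probability at most $150/\Lambda$.

*Case 1: $n\le T$.* In a stage of a bad epoch, $\lambda_n\le q$. If $D\le1$, Lemmas 4 and 5 give
$$
\frac{A(n)+B}{\bar\varsigma}\ge\frac12-2q+\Lambda^2q^2-\frac32D\ge\frac14-4D.
$$
If $D>1$, the left side is at least $-\frac32-\frac32D$, so the final bound still holds. Sum over the $T/n$ stages of the epoch and apply Lemma 2. For every epoch $I$, this gives
$$
\frac{T}{4n}\,\mathbf 1\{I\text{ is bad}\}\le X_I+4\sum_{\text{stages in }I}D.
$$
The epoch of the output is uniform. By (4) and Lemma 3, it is bad with probability at most $(4+144)/\Lambda$.

*Case 2: $n>T$.* Let $X$ be the sum of $X_I$ over the epochs of the output stage, so that $\mathbb EX\le1/\Lambda$ by (4). Lemma 2, applied with $e=0$ and with $e=e_t$, gives
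$$
A(t)\le\bar\varsigma X\ \text{ for all }t,\qquad A(n)+B\le\bar\varsigma X.
$$
By Markov's inequality, $D\le1/12$ and $X<1/8$ hold except with probability $(108+8)/\Lambda$. Assume both.

If $t\le n/8$ and $h(t)\ge H$, then $\lambda_t\le1/8$. Lemma 4 would give $A(t)\ge\bar\varsigma/8$, a contradiction. Since $L\alpha\le H$, it follows that $h<2H$ throughout $[0,n/8]$.

Lemmas 4 and 5 also give $\Lambda^2q^2\le X+\frac32+\frac32D\le2$. So the fraction of the first $n/8$ steps that lie in bad epochs is at most $8q\le12/\Lambda$. The total failure probability is at most $128/\Lambda$.

*Counting queries.* The steps use $Kn\le1024\,\Lambda^3\Delta T/(\delta\varepsilon)$ queries, which is of the stated order. A tournament uses at most $M^2V=O(M^3\beta^{-2})=O(\Lambda^9L^3/(\beta^2\varepsilon^3))$ queries. This is $O(n)$, because $n\ge256\Lambda^3LT/(\varepsilon\sqrt d)$. ∎

### C.3 Proof of Lemma 3

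Condition on the path of a stage. Some candidate has height at most $-Y+w$, and any two heights differ by at most $L\alpha n\le Mw$.

Suppose two candidates differ in height by at least $2w$. By Proposition 1(c), each vote has mean at least $\beta/2$ in favor of the lower one. By Hoeffding's inequality, all such matches are decided correctly except with probability $M^2e^{-V\beta^2/8}\le1/M$.

A candidate with the most wins beats every other candidate either directly or through one intermediary. So if those matches are correct, the winner is within $4w$ of the lowest candidate. Its expected height is therefore at most $-Y+w+4w+w$.

Now sum over the stages and use $\bar f(x_0)-\inf\bar f\le\Delta+L\rho\le2\Delta$. We get $\sum\mathbb EY\le2\Delta+6Kw\le8Kw$, which gives the claim. ∎

### C.4 Proof of Lemma 4

The sampling rule gives
$$
\frac d\rho\,\bar g_t=\int_{t-1}^t\Big[\Big(1-\frac rn\Big)G(x(r),x(0))+\frac1{2n}\int_0^rG(x(r),x(j))\,dj\Big]dr.\tag{5}
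$$
In step $t$ the path has velocity $\alpha m_t$. For a fixed value $j$ of $J$, the reference is $x(0)$ until time $j$ and $x(j)$ afterwards. Exchange the integrals, and apply Proposition 1(a) together with $\Phi(y,y)=0$. This yields
$$
A(t)=\frac1n\int_0^n\Psi(j\wedge t)\,dj,\qquad \Psi(j)=\Phi(x(j),x(0))-\tfrac12\Phi(x(j),x(t)).
$$
We bound $\Psi(j)$ using Proposition 1(c) and the fact that $\varsigma(s)/s$ is nonincreasing. Write $h=h(j)$.

If $h\ge H$, then
$$
\Phi(x(j),x(0))\ge\varsigma(h)-\bar\varsigma D,\qquad \Phi(x(j),x(t))\le\varsigma(h+Y+w)\le\varsigma(h)+\bar\varsigma D.
$$
Hence $\Psi(j)\ge\bar\varsigma(\frac12-\frac32D)$.

If $h<H$, then both $\Phi(x(0),x(j))$ and $\Phi(x(j),x(t))$ are at most $\varsigma(H+Y+w)\le\bar\varsigma(1+D)$. Hence $\Psi(j)\ge\bar\varsigma(-\frac32-\frac32D)$.

Averaging over $j$ proves the lemma. ∎

### C.5 Proof of Lemma 5

Fix the path, and write $e_r$ for the vector $e_t$ of the step containing time $r$. In a bad epoch, $f$ increases along every chord of $B(x(r),\rho)$ with direction $e_r$. By (3) and the monotonicity of $\varsigma$, we have $\langle G(x(r),y),e_r\rangle\ge0$ for every $y$. Dropping nonnegative terms in (5) gives
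$$
B\ \ge\ B'(\varsigma):=\frac{\alpha}{2n}\iint_{j<r;\ j,r\in\mathcal S}\langle G(x(r),x(j)),e_r\rangle\,dj\,dr\ \ge\ 0.
$$
Assume $D\le1$ and $q>0$. We must show that $B'(\varsigma)\ge\Lambda^2q^2\varsigma(H)$. With the path fixed, both sides are linear in $\varsigma$.

Let $\varsigma_b(z)=\max\{-1,\min\{1,z/b\}\}$ for $b>0$, and let $\varsigma_0=\operatorname{sign}$. Every S-shaped link is a nonnegative mixture of these functions. The mixing measure has mass $\varsigma(0+)$ at zero and equals $-b\,d\varsigma'(b)$ on $(0,\infty)$. Moreover, $\varsigma_b\to\varsigma_0$ pointwise as $b\to0$. By dominated convergence, it suffices to treat $\varsigma_b$ with $b>0$.

For any constant $a$, the function $\varsigma_b(f-a)$ is Lipschitz along each chord. Its derivative there is at least $(\varepsilon/b)\mathbf 1\{|f-a|<b\}$ almost everywhere. Thus (3) gives
$$
\langle G(x(r),x(j)),e_r\rangle\ge\frac\varepsilon b\,\mathbb P\big(|f(x(r)+\rho u)-f(x(j)+\rho u')|<b\big).
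$$
The right side is symmetric in $r$ and $j$. Let $U,U'$ be independent copies of $f(x(r)+\rho u)-\bar f(x(0))$, with $r$ uniform on $\mathcal S$. Then
$$
B'(\varsigma_b)\ge\frac{\alpha n\varepsilon q^2}{4b}\,\mathbb P(|U-U'|<b).
$$
By Proposition 1(b), Chebyshev's inequality, and $Y+w\le H$, we have $U\in(-H,3H)$ with probability at least $3/4$. Cover this interval by $\lceil4H/b\rceil$ disjoint half-open intervals of length $b$. The Cauchy–Schwarz inequality gives
$$
\frac1b\,\mathbb P(|U-U'|<b)\ge\frac{9}{16(4H+b)}\ge\frac{9\,\varsigma_b(H)}{80H}.
$$
Since $\alpha n\varepsilon\ge64\Lambda^2H$, the lemma follows. ∎

## Appendix D. Proof of Theorem 2

Symbols other than the problem parameters are local to this appendix.

### D.1 The Construction

Let $m=\lfloor(d-1)/4\rfloor$. Write a point as $z=(t,x^1,\dots,x^4)$, with $t\in\mathbb R$ and blocks $x^i\in\mathbb R^m$, and ignore any remaining coordinates. Fix integers $1\le S\le R$, and put
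$$
Q=10^6R,\qquad t_*=(S+1)Q,\qquad M=10^{10}R.
$$
The function will descend along a curve through many hidden keys. Small keys are expensive to learn. Large keys support the thick walls that prevent long jumps ahead.

**Tracks.** A track has a scale $s\ge1$, a period $P\ge100s$, and two blocks. Its keys $u_1,u_2,\dots$ are independent and uniform on $\{\pm4s/\sqrt m\}^m$, and $u_{-1}=u_0=0$. The keys alternate between the two blocks, and $[k]$ denotes the block of key $k$. The *date* of key $k$ is $kP$.

The guide curve $\gamma(t)$ starts at zero. Its block $[k]$ moves at constant velocity from $u_{k-2}$ to $u_k$ during $[kP-90s,kP]$, and each block rests between its moves. The wall of the track is $W=\sup_{k\ge1}W_k$, where
$$
W_k(z)=\Big(\min\big\{t-kP,\ \|x^{[k]}-u_k\|-\varrho_k(t)\big\}\Big)_+,\qquad \varrho_k(t)=s+\big(t-(k+1)P-s\big)_+.
$$
Each block of $\gamma$ has speed at most $1/10$, so
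$$
\|\gamma^{[k]}(t)-u_k\|\le(\varrho_k(t)-s)/10\qquad\text{for }t\ge kP.\tag{6}
$$

A point *touches* key $k$ if $kP\le t<(k+2)P$ and $\|x^{[k]}-u_k\|\le2s$. Touching forces the angle between $x^{[k]}$ and $u_k$ to be at most $30^\circ$. By Hoeffding's inequality, a fixed point touches a given key with probability at most $e^{-3m/8}$.

We use a *fine* track with $(s,P)=(1,100)$ on blocks 1 and 2. We use an independent *coarse* track with $(s,P)=(S,Q)$ on blocks 3 and 4. Their walls are $W^f$ and $W^c$, and $s_i$ is the scale of block $i$. Keys of both tracks are called earlier or later according to their dates.

**Zones.** Zone $k\ge1$ is the interval $[kQ-300R,\ kQ+100R]$. Define a second curve $\tilde\gamma$ that equals $\gamma$ outside the zones. In zone $k$ it stays at $\gamma(kQ-300R)$ until time $kQ+R$, and then moves at constant velocity to $\gamma(kQ+100R)$. Its blocks also have speed at most $1/10$.

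Let $\pi(t)$ be continuous and equal to $100R$ before the first zone. It has slope $1000$ in each zone. After each zone it has slope $-1$ until it returns to $100R$, where it stays until the next zone. Thus $100R\le\pi\le5\cdot10^5R$.

A fine key $j$ is *counted* if $kQ-300R<100j\le kQ-200R$ for some $1\le k\le S$. There are $SR$ counted keys.

**The function.** Put $\phi_\gamma(z)=\sum_i\sqrt{16s_i^2+\|x^i-\gamma^i(t)\|^2}$, and define $\phi_{\tilde\gamma}$ likewise. Let $W^*=\max\{W^c,t-t_*\}$ and
$$
F_0=-t+\phi_\gamma+MW^f,\qquad F_1=-t+\pi(t)+\phi_{\tilde\gamma},\qquad F_2=1000|t|+\sum_i\|x^i\|+100R.
$$
The hard function is
$$
F=\min\big\{F_2,\ \min\{F_0,F_1\}+MW^*\big\}.
$$
It is $CR$-Lipschitz. Also $F(0)\le16R$ and $F\ge-t_*$, so $F(0)-\inf F\le CSR$.

Both $\phi_\gamma$ and $\phi_{\tilde\gamma}$ lie between $\sum_i\|x^i\|-16R$ and $\sum_i\|x^i\|+32R$. This gives three facts.

- (F1) If $W^f=W^*=0$, then $F=-t+\phi_\gamma$.
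- (F2) If $W^f\ge1$, then $F_0\ge F_1$.
- (F3) If $W^*\ge S$, then $F=F_2$. Indeed, $0<t\le t_*+W^*\le3QW^*$, so $MW^*\ge1001t+116R$.

### D.2 Proof of the Lower Bound

We use two lemmas, which are proved afterwards.

**Lemma 6.** *Every $(1/20,1/250)$-stationary point of $F$ touches a key that is later than all counted keys.*

**Lemma 7.** *For each counted key $j$ there is a function $F^{(j)}$, depending only on $u_j$ and earlier keys, with two properties.*

*(a) $F(z)=F^{(j)}(z)$ whenever $z$ touches neither key $j$ nor a later key.*

*(b) Let $F^{(j)}_\ell$ be obtained by negating coordinate $\ell$ of $u_j$. Then $\sum_{\ell=1}^m\big(F^{(j)}(z)-F^{(j)}_\ell(z)\big)^2\le256/m$ for every $z$.*

**Scaling.** Take $S=\lfloor\Delta/(L\delta)\rfloor$ and $R=\lfloor c_1L/\varepsilon\rfloor$, and set
$$
f(x)=5000\,\varepsilon\delta\,F\Big(\frac{x-x_0}{20\delta}\Big).
$$
For a small absolute constant $c_1$, this function is $L$-Lipschitz and has initial gap at most $\Delta$. The condition on $\varepsilon$ ensures $R\ge\max\{S,4\}$. The $(\delta,\varepsilon)$-stationary points of $f$ correspond to the $(1/20,1/250)$-stationary points of $F$. The temperature for $F$ is $\tau_0=\tau/(5000\varepsilon\delta)$. Put
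$$
N_0=\big\lfloor\max\{m/80,\ m^2\tau_0^2/5120\}\big\rfloor.
$$
The condition on $d$ ensures $m\ge80$ and $2SRN_0\le e^{m/8}$.

Fix the algorithm's random seed, and regard its output as one more query. It suffices to show that, over the random keys, $SRN_0/2$ queries succeed with probability at most $1/4$. Where needed below, we extend the algorithm by dummy queries.

**An idealized run.** Keep a *frontier* $j$, initially the first counted key, and answer queries using $F^{(j)}$. When a query touches the frontier key, advance the frontier to the next counted key before answering. If there is none, the run *finishes*. A query is a *skip* if it touches a key later than the frontier it found on arrival.

By Lemma 7(a), the real and idealized runs can be coupled to agree until a skip or the finish. By Lemma 6, success requires one of these two events.

When a query arrives at frontier $j$, the idealized run has used no key later than $j$. Those keys are therefore independent of the query. Each of its two points is in the date range of at most four keys. So a skip occurs among the first $SRN_0/2$ queries with probability at most $4SRN_0e^{-3m/8}\le1/20$.

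**The cost of one key.** *Phase $j$* consists of the queries answered with $F^{(j)}$. Call it *short* if it ends after fewer than $N_0$ queries. Condition on the history at its start and on all earlier keys. Then $u=u_j$ is uniform.

Consider an auxiliary run that answers the next $N_0$ queries with $F^{(j)}$, whatever they touch. Let $\omega$ be its sequence of answers, with law $P_u$. The phase is short only if one of these queries touches key $j$.

We bound the mutual information $I(u;\omega)$. For every link, $I(u;\omega)\le N_0\log2$.

For the Bradley–Terry link, answers at value gaps $a$ and $a'$ have Kullback–Leibler divergence at most $(a-a')^2/(8\tau_0^2)$. Let $u^\ell$ be $u$ with coordinate $\ell$ negated. The chain rule and Lemma 7(b), applied to both points of each query, give
$$
\sum_\ell\mathrm{KL}(P_u\,\|\,P_{u^\ell})\le\frac{128N_0}{m\tau_0^2}.
$$
The logarithmic Sobolev inequality on the cube (Gross, 1975) states that, for $\psi\ge0$,
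$$
\mathbb E[\psi\log\psi]-\mathbb E\psi\log\mathbb E\psi\le\frac12\sum_\ell\mathbb E\Big(\sqrt{\psi(u)}-\sqrt{\psi(u^\ell)}\Big)^2.
$$
Apply it to $\psi(u)=P_u(\omega)$ and sum over $\omega$. Since $\sum_\omega(\sqrt{P}-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$, we obtain $I(u;\omega)\le64N_0/(m\tau_0^2)$. By the choice of $N_0$, one of our two bounds gives $I(u;\omega)\le m/80$.

The queries are determined by $\omega$. If $\omega$ were independent of $u$, they would touch key $j$ with probability at most $2N_0e^{-3m/8}\le e^{-m/4}$. Data processing applied to this event, as in Fano's inequality, gives
$$
\mathbb P(\text{phase }j\text{ is short})\le\frac{I(u;\omega)+\log2}{m/4}\le\frac1{10}.
$$

To finish within $SRN_0/2$ queries, at least half of the $SR$ phases must be short. By Markov's inequality, this has probability at most $1/5$. Adding the probability of a skip gives $1/4$. Since $SR=\Theta(\Delta/(\delta\varepsilon))$, the theorem follows. ∎

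### D.3 Proof of Lemma 6

Fix $z_0$, and let $z$ range over $B(z_0,1/10)$. Write $y^i=x^i-\gamma^i(t)$, and let $y_0^i$ be its value at $z_0$. Then $\|y^i-y_0^i\|\le0.11$. Set $\nu^i=-y_0^i/\|y_0^i\|$ if $\|y_0^i\|\ge s_i/2$, and $\nu^i=0$ otherwise.

We use the fact that $\|a-b\|\le\|a\|/4$ forces the cosine of the angle between $a$ and $b$ to exceed $0.9$. It has two consequences.

1. Suppose $W_k(z)>0$ for a key of either track. Let $i=[k]$ and $a=x^i-u_k$. Then $\|a\|>\varrho_k(t)\ge s_i$, and (6) gives $\|a-y_0^i\|\le\|a\|/4$. Hence $\nu^i\ne0$, and the derivative of $\|x^i-u_k\|$ along $\nu^i$ is at most $-0.9$.
2. Suppose $\nu^i\ne0$. Then $\|y^i-y^i_0\|\le\|y_0^i\|/4$ and $\|y^i\|\ge3s_i/8$. Hence the derivative of $\sqrt{16s_i^2+\|y^i\|^2}$ along $\nu^i$ is at most $-1/20$.

Also, $\phi_\gamma$ and $\phi_{\tilde\gamma}$ are $0.4$-Lipschitz in $t$.

*Case 1: either $t_0\le1$, or $\nu=0$ and $t_0\le t_*-1$.* Both $W^f$ and $W^*$ vanish on the ball; in the second situation this follows from item 1. By (F1), $F$ decreases at rate $0.6$ along $(1,0)$.

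*Case 2: $t_0>1$ and $\nu\neq0$.* Take $e=(-1,100\nu)$, so that $\|e\|\le201$. By item 1, both $W^f$ and $W^*$ are nonincreasing along $e$. By item 2, the derivative of $-t+\phi_\gamma$ along $e$ is at most $1+0.4-5=-3.6$. The derivatives of the three pieces along $e$ are therefore bounded as follows:

- for $F_0$, by $-3.6$;
- for $F_1$, by $-2.6$ outside the zones and by $1-1000+400.4$ inside them;
- for $F_2$, by $-1000+400$.

Thus $F$ decreases at rate $1$ along $e$.

In both cases, Lemma 1(b) shows that $z_0$ is not $(1/20,1/250)$-stationary. In the remaining case, $\nu=0$ and $t_0>t_*-1$. Then $z_0$ touches the fine key $\lfloor t_0/100\rfloor$, which is later than every counted key. ∎

### D.4 Proof of Lemma 7

First consider one track, and a point that touches no key of index $k$ or more. We claim that
$$
W\ge s\quad\text{if }t\ge kP+s,\qquad\quad W=\max\{W_1,\dots,W_{k-1},(t-kP)_+\}\quad\text{if }t<kP+s.\tag{7}
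$$
For the first part, take the largest $i\ge k$ with $t\ge iP+s$. Then $\varrho_i(t)=s$ and $\|x^{[i]}-u_i\|>2s$, so $W_i\ge s$. For the second part, $W_i=0$ for $i>k$, and $W_k=(t-kP)_+$ because key $k$ is not touched.

Now let the counted key $j$ belong to zone $k$. Suppose $z$ touches neither key $j$ nor a later key. Apply (7) to the coarse track at index $k$ and to the fine track at index $j$. There are three ranges of $t$.

- If $t\ge kQ+S$, then $F=F_2$ by (F3). This involves no key.
- If $100j+1\le t<kQ+S$, then $F=\min\{F_2,F_1+MW^*\}$ by (F2). By (7), $W^*$ involves only earlier keys. So does $F_1$, because up to time $kQ+R$ the curve $\tilde\gamma$ is determined by $\gamma$ up to time $kQ-300R$.
- If $t<100j+1$, then $W^*$, $W^f$, and $F_1$ involve only earlier keys. The point $\gamma(t)$ involves only earlier keys and $u_j$.

Define $F^{(j)}$ on all of $\mathbb R^d$ by these three expressions, replacing each wall by its formula from (7). This proves (a).

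The key $u_j$ enters $F^{(j)}$ only through the term $\chi(x^{[j]}-\gamma^{[j]}(t))$, where $\chi(y)=\sqrt{16+\|y\|^2}$. Taking minima cannot enlarge a change in this term. Negating coordinate $\ell$ of $u_j$ moves its argument $y$ by at most $\eta=8/\sqrt m$ in coordinate $\ell$. Since $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le1/4$, the sum in (b) is at most
$$
\sum_{\ell=1}^m\Big(\eta\,|\partial_\ell\chi(y)|+\frac{\eta^2}8\Big)^2\le2\eta^2+\frac{m\eta^4}{32}=\frac{256}m .\qquad∎
$$

## Appendix E. Proof of Corollary 1

Apply Theorem 1 with $p=1/3$. For exact comparisons, take $\beta=1$. For the Bradley–Terry link, take $\beta=\tanh(w/2\tau)$, so that
$$
\beta^{-2}=O\Big(1+\frac{\tau^2}{w^2}\Big)=O\Big(1+\frac{d\tau^2}{L^2\delta^2}\Big).
$$
This gives both upper bounds. When $\tau\ge L\delta/\sqrt d$, the term $d^2\tau^2/\delta^2$ dominates $dL^2$, and Theorem 2 gives the matching lower bound. ∎
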